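# Proportional hazards at every threshold: risk ratios for prognostic indices and landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract** The risk ratio of Abrams, Janssen, Swanepoel and Veraverbeke compares the hazard rates of an event time $T_1$ in the groups $T_2\ge t_2$ and $T_2<t_2$. A Cox model for a dichotomised prognostic index, or for a landmark analysis, assumes that this ratio is constant in time. Such models are fitted at many thresholds, and we ask when they can all be true. For continuous margins and complete follow-up, a curve of hazard ratios is possible if and only if its logarithm is a nondecreasing, 1-Lipschitz function of $\operatorname{logit}\mathrm P(T_2<t_2)$. The copula is then unique and explicit. We also give the criterion for finite follow-up. Next we construct, in every dimension, a prognostic marker vector with a positive density for which the Cox model holds at every threshold of every linear index. The construction requires the effect to be below a bound depending on the dimension; in dimensions two and three it attains ratios from 2/5 to 5/2. Under differentiability assumptions, we characterise the hazard ratio curves that can hold at all landmarks of an illness-death model. Finally, we show that adjusting for a prognostic covariate, without stratifying, leaves at most eight threshold levels at which a Cox model with a marker effect in a given stratum can hold.

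**Keywords** Copulas · Cox model · Hazard rate · Landmarking · Prognostic index

## 1 Introduction

Let $T_1$ be an event time and let $T_2$ be a second event time or a prognostic index. Abrams et al. (2022) describe their local association by the risk ratio

$$\mathrm{RR}(t_1,t_2)=\frac{\lambda(t_1\mid T_2\ge t_2)}{\lambda(t_1\mid T_2<t_2)}.\tag{1}$$

They compute it for three Archimedean families and prove asymptotic normality of a Bernstein estimator for complete data. They propose it as an alternative to the cross ratio of Clayton (1978).

Much of the value of the cross ratio comes from the fact that its constancy defines a distribution, the Clayton model. The same is true of the odds ratio (Plackett, 1965). For (1) the corresponding question has a direct practical meaning. The statement

$$\mathrm{RR}(t_1,t_2)\ \text{does not depend on } t_1$$

is the two-sample Cox model for the split at $t_2$. It is the working assumption at every candidate threshold when a cutpoint is chosen from the data (see Altman et al., 1994). If the weights of the index are also chosen from the data, it is used for a continuum of indices. For $t_1\ge t_2$ it is the Cox model of a landmark analysis (Anderson et al., 1983), which van Houwelingen (2007) fits at all landmarks together.

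In each case many Cox models, each with its own baseline hazard, are imposed on overlapping groups of one population. Since mixing generally destroys proportional hazards, it is not clear that they can all hold when there is any dependence. We prove the following.

1. Two monotonicity conditions characterise the hazard ratios that can hold on any given set of thresholds (Theorem 1). Constant ratios give the counterpart of Clayton's copula.
2. Proportional hazards can hold at every threshold of every linear combination of $d$ markers, for every $d$, when the effect is not too large (Theorem 2).
3. For smooth landmark models of an irreversible event, a two-sided differential inequality is necessary and sufficient (Theorem 3).
4. Three natural strengthenings are essentially impossible: adjusting for a prognostic covariate, comparing all separated groups, and also requiring a strictly monotone Cox model in the undichotomised index (Theorem 4).

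Several earlier results are related. The reciprocal of $\mathrm{RR}(t,t)$ is the dependent censoring parameter of Slud and Rubinstein (1983). The differential equation of Section 2.2 is a reparametrisation of the one by which Kenyon et al. (2020) recover a copula from its insertion measures. Our copulas with constant ratio belong to the truncation-invariant class of Durante and Jaworski (2012).

For landmarking, Suresh et al. (2017) study the misspecification of Cox landmark models under illness-death models. Zhu et al. (2019) and Li et al. (2023) construct longitudinal markers for which landmark models hold simultaneously. An irreversible event must have monotone paths, and this produces the restrictions in Theorem 3. To our knowledge, Theorems 1–4 are new.

Section 2 contains the basic formulas. Sections 3 and 4 treat one index and all linear indices. Section 5 treats landmarks and adjusted comparisons, and Section 6 states what remains open.

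## 2 Methods and materials

### 2.1 Proportional hazards in copula form

Let $S_1,S_2$ be the marginal survival functions, with $S_1(0)=1$. Both are assumed continuous, except for $S_2$ in Section 5.1. Put $u=S_1(t_1)$ and $v=S_2(t_2)$; a threshold always has $0<v<1$. Let $C$ be the survival copula and $C^{(1)}=\partial C/\partial u$. Abrams et al. (2022) express (1) as

$$R(u,v)=\frac{C^{(1)}(u,v)}{1-C^{(1)}(u,v)}\,\frac{u-C(u,v)}{C(u,v)}.\tag{2}$$

Two groups have *proportional hazards with ratio* $\theta>0$ if the survival function of the first is the $\theta$th power of that of the second during follow-up. Let follow-up end at $\tau\le\infty$, and put $u_0=S_1(\tau)<1$. Follow-up is *complete* if $u_0=0$. Proportional hazards at the threshold $v$ means

$$\frac{C(u,v)}{v}=\left\{\frac{u-C(u,v)}{1-v}\right\}^{\theta},\qquad u_0\le u\le1.\tag{3}$$

The unique solution of (3) is

$$K_\theta(u,v)=vh^\theta,\qquad\text{where } h\in[0,1]\text{ solves } vh^\theta+(1-v)h=u.\tag{4}$$

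We set $K_\theta(u,0)=0$ and $K_\theta(u,1)=u$.

### 2.2 Computational formulas

We say that $C$ has risk ratio $R$ if, for each $v\in(0,1)$, we have $0<C(u,v)<u$ on $(0,1]$ and (2) holds for almost every $u$. Fix $v$, and put $x=-\log u$ and $q(x)=\operatorname{logit}\{C(u,v)/u\}$. Then (2) reads

$$\operatorname{logit}C^{(1)}=q+\log R.\tag{5}$$

Differentiating $C=ue^q/(1+e^q)$ shows that (5), together with $C(1,v)=v$, is equivalent to

$$q'=F(q,R):=\frac{(1-R)(1+e^q)}{1+Re^q},\qquad q(0)=\operatorname{logit}v.\tag{6}$$

The function $K_\theta$ satisfies these equations with $R=\theta$. We have

$$\frac{\partial F}{\partial q}=\frac{(1-R)^2e^q}{(1+Re^q)^2}\ge0,\qquad \frac{\partial F}{\partial R}=-\frac{(1+e^q)^2}{(1+Re^q)^2}<0.$$

**Lemma 1** *Let $q_i'=F(q_i,R_i(x))$ with $\log R_i$ bounded and measurable, $i=1,2$, and put $\delta=q_2-q_1$.*

*(a) If $R_2\le R_1$ and $\delta(0)\ge0$, then $\delta$ is nondecreasing.*

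*(b) If $R_2\ge R_1$ and $\delta(x_0)\ge0$, then $\delta\ge0$ on $[0,x_0]$.*

*Proof* Write $\delta'=a\delta+b$, where $a\ge0$ is bounded and $b=F(q_1,R_2)-F(q_1,R_1)$. The derivative of $\delta\exp(-\int_0^x a)$ has the sign of $b$. In (a), $b\ge0$, so $\delta\ge0$ and hence $\delta'\ge0$. In (b), $b\le0$, which gives the claim. □

## 3 Proportional hazards at every threshold of one index

**Theorem 1** *Let $V\subset(0,1)$ be any set of thresholds and let $\theta:V\to(0,\infty)$. There is a copula satisfying (3) with ratio $\theta(v)$ at every $v\in V$ if and only if*

*(C1) $\theta(v)\,v/(1-v)$ is nondecreasing on $V$;*

*(C2) for $u_0=0$, $\theta(v)$ is nonincreasing on $V$; for $u_0>0$, $K_{\theta(v)}(u_0,v)$ is nondecreasing on $V$.*

*If $V=(0,1)$ and $u_0=0$, the copula is unique and equals $K_{\theta(v)}(u,v)$.*

The subjects between two thresholds must have a nonnegative failure density at all times. Lemma 1 reduces this requirement to a check at the beginning and the end of follow-up.

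*Proof* Take $v_1<v_2$ in $V$. Put $\theta_i=\theta(v_i)$, let $q_i$ correspond to $K_{\theta_i}(\cdot,v_i)$, and put $\delta=q_2-q_1$ and $x_0=-\log u_0$. By (5), the rectangle inequalities for these two thresholds on $u\ge u_0$ are equivalent to

$$\delta(x)\ge\log\theta_1-\log\theta_2,\qquad 0\le x<x_0.\tag{7}$$

Suppose that the copula exists. Then (7) at $x=0$ is (C1). Since a copula is nondecreasing in $v$, we obtain (C2) for $u_0>0$, and $\delta\ge0$ on $[0,\infty)$ for $u_0=0$. In (4), $\log h/\log u\to1/\min(\theta,1)$ as $u\to0$. Hence

$$\frac{q(x)}x=\frac{\operatorname{logit}v+(\theta-1)\log h}{x}\longrightarrow\frac{1-\theta}{\min(\theta,1)}.$$

The limit is strictly decreasing in $\theta$, so $\delta\ge0$ forces $\theta_2\le\theta_1$.

Conversely, assume (C1) and (C2). If $\theta_2\le\theta_1$, then (7) holds at $x=0$ by (C1), and at later times by Lemma 1(a). If $\theta_2>\theta_1$, then $u_0>0$ and $\delta(x_0)\ge0$, so (7) follows from Lemma 1(b).

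For $v\in V$, define $C(u,v)=K_{\theta(v)}(u,v)$ if $u\ge u_0$, and $C(u,v)=(u/u_0)K_{\theta(v)}(u_0,v)$ if $u<u_0$. The derivative in $u$ lies in $[0,1]$ and is nondecreasing in $v$. With its boundary values, $C$ is therefore a subcopula on $[0,1]\times(V\cup\{0,1\})$. Every subcopula extends to a copula (Nelsen, 2006, Lemma 2.3.5). Uniqueness follows from (4). □

For complete follow-up, the two conditions say that

$$0\le\log\theta(v_1)-\log\theta(v_2)\le\operatorname{logit}v_2-\operatorname{logit}v_1,\qquad v_1<v_2.\tag{8}$$

In particular, on any closed interval of thresholds, $|\log\theta|$ is largest at an endpoint. If the Cox model is right at all thresholds and all times, no interior cutpoint has a strictly strongest hazard ratio.

### 3.1 Constant and time-varying risk ratios

By Theorem 1, $K_\theta$ is a copula for every $\theta>0$, and it is the only copula with $\mathrm{RR}\equiv\theta$. If $(U_1,U_2)$ has distribution function $K_\theta$, then (5) shows that $W=K_\theta(U_1,U_2)/U_1$ has conditional distribution function $\theta w/\{1+(\theta-1)w\}$ given $U_1$. Kendall's tau is therefore

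$$4\,\mathrm E(U_1W)-1=\frac{2\theta\log\theta-\theta^2+1}{(\theta-1)^2},\qquad\theta\ne1.$$

Together with independence at $\theta=1$, the family covers all values in $(-1,1)$. The curves in (8) can also be combined freely over time.

**Proposition 1** *Let $\log R(\cdot,v)$ be bounded and measurable for each $v$. At most one copula has risk ratio $R$. Such a copula exists if $R(u,\cdot)$ satisfies (8) for every $u$. If $C$ has risk ratio $R$ and $\theta_1\le R\le\theta_2$, then $K_{\theta_2}\le C\le K_{\theta_1}$.*

*Proof* The right side of (6) is bounded and Lipschitz in $q$, so (6) has a unique global solution. This gives uniqueness. Under (8), Lemma 1(a) shows that $q+\log R$ is nondecreasing in $v$. By (5), $ue^q/(1+e^q)$ is then a copula. The bounds follow from Lemma 1(a) with equal initial values. □

### 3.2 Estimation under censoring

In the model of Theorem 1, estimating the risk ratio needs no smoothing. Let $T_1$ be right censored by a time that is at most $\tau$ and is independent of $(T_1,T_2)$. We observe $n$ independent copies of $(Y,D,T_2)$, where $Y$ is the observed time and $D$ is the event indicator. Following the concordance idea of Oakes (1982), put

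$$\widehat{\mathrm{RR}}(t_2)=\frac{\sum_{i\ne j}D_i\,\mathbb 1(Y_i<Y_j,\ T_{2i}\ge t_2>T_{2j})}{\sum_{i\ne j}D_i\,\mathbb 1(Y_i<Y_j,\ T_{2j}\ge t_2>T_{2i})}.$$

**Proposition 2** *Assume proportional hazards at every threshold and $\mathrm P(D=1)>0$. For $0<\epsilon<1/2$, the process $\sqrt n\{\widehat{\mathrm{RR}}-\theta\circ S_2\}$ converges weakly to a centred Gaussian process, in the supremum norm on $\{\epsilon\le S_2\le1-\epsilon\}$.*

*Proof* Let $A(t)=\mathrm P(T_1>t,T_2\ge t_2)$ and $B=S_1-A$, and let $G$ be the censoring survival function. The two kernels have means $-\int G^2B\,dA$ and $-\int G^2A\,dB$. These are positive and continuous in $v$. Their ratio is $\theta(v)$, because (3) gives $B\,dA=\theta A\,dB$. The kernels form bounded measurable VC classes, for which the functional central limit theorem for $U$-statistics holds (Arcones and Giné, 1993). The delta method completes the proof. □

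## 4 Proportional hazards at every threshold of every linear index

A prognostic index is usually a linear combination $T_2=\xi^\top Z$ of markers $Z\in\mathbb R^d$. We now require the Cox model for every split of $\mathbb R^d$ by a hyperplane. Below, $|\cdot|$ is the Euclidean norm.

**Theorem 2** *For every $d\ge2$ there is a constant $c_d\in(0,1)$ with the following property. For every $\mu\in\mathbb R^d$ with $|\mu|\le c_d$ and every continuous $S_1$, there is a random vector $(T_1,Z)$ such that $T_1$ has survival function $S_1$, $Z$ has a positive density on $\mathbb R^d$, and, for every $\xi\ne0$, the pair $(T_1,\xi^\top Z)$ has survival copula $K_\theta$ with*

$$\theta=\frac{|\xi|-\xi^\top\mu}{|\xi|+\xi^\top\mu}.\tag{9}$$

*Thus every linear index has proportional hazards at every threshold, over complete follow-up. One may take $c_2=c_3=3/7$, and for $|\mu|=3/7$ the ratios (9) fill the interval $[2/5,5/2]$.*

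We arrange that the marker distribution among survivors moves by translation. A constant risk ratio then prescribes the law of each projection of $Z$. The difficulty is to realise all these laws by one nonnegative joint density. We first find a signed function with the required projections, by averaging over nested spheres with moving centres, as suggested by Kirchhoff's formula for the wave equation. We then prove that it is positive.

Write

$$\kappa(r)=2\log\{2\cosh(r/2)\},\qquad \ell(r)=e^{-\kappa(r)},\qquad\chi(r)=\frac r{\kappa'(r)}=r\coth(r/2).$$

Then $\ell$ is the standard logistic density, $|\kappa'|<1$ and $\chi\ge2$. For $U$ uniform on $(0,1)$ and $|\beta|<1$, put

$$Y_\beta=y_\beta(U),\qquad y_\beta(v)=-(1+\beta)\log v+(1-\beta)\log(1-v).$$

This is the quantile-based skew logistic law (van Staden and King, 2015). The substitution $r=\log\{(1-v)/v\}$ gives $y_\beta=r+\beta\kappa(r)$, so

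$$\mathrm E\,e^{hY_\beta}=\int_{\mathbb R}e^{hr-(1-h\beta)\kappa(r)}\,dr,\qquad|h|<1/2.\tag{10}$$

Let $\mu=(c,0,\dots,0)\in\mathbb R^{2j+1}$, with $0\le c<1$ and $j\ge1$. For $z\in\mathbb R^{2j+1}$, let $r\ge0$ be the unique solution of $r=|z-\kappa(r)\mu|$; the right side is a contraction in $r$. Put

$$s=z_2^2+\dots+z_{2j+1}^2,\qquad y=z_1-c\kappa(r),\qquad\zeta=\frac y{\chi(r)},\qquad N=1+c\zeta.$$

Then $r^2=y^2+s$ and $|\zeta|<1$. The functions $\kappa$ and $\chi$ are smooth in $r^2$, and the derivative of $r^2-\{z_1-c\kappa(r)\}^2$ with respect to $r^2$ is $N>0$. Thus $r^2$ is a smooth function of $(z_1,s)$. Define functions of $(z_1,s)$ by

$$g_1=\frac{\ell(r)}{2\pi\chi N},\qquad g_{j+1}=-\frac1\pi\frac{\partial g_j}{\partial s},\qquad f_j=(1+2\mathcal D)(1+\mathcal D)g_j,\qquad\mathcal D=c\frac{\partial}{\partial z_1}.$$

We regard $g_j$ and $f_j$ as functions on $\mathbb R^{2j+1}$. The step from $g_j$ to $g_{j+1}$ is the dimension walk of Matheron (1965).

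*Proof of Theorem 2* Rotate $\mu$ onto the positive first axis, and take the least $j\ge1$ with $2j+1\ge d$. By Lemmas 2–4 below, $f_j$ is a positive probability density if $c$ is small enough, and for $c\le3/7$ if $j=1$. Let $\varepsilon$ consist of the first $d$ coordinates of a vector with this density. Let $E$ be an independent standard exponential variable, and put

$$T_1=\inf\{t:S_1(t)\le e^{-E}\},\qquad Z=2\mu E+\varepsilon.\tag{11}$$

Then $Z$ has a positive density.

Let $|\xi|=1$ and $\beta=\xi^\top\mu$. The variable $2\beta E$ has moment generating function $(1-2h\beta)^{-1}$. Lemma 3 therefore shows that $\xi^\top Z$ has the law of $Y_\beta$. Since $y_\beta$ is decreasing, $\mathrm P\{\xi^\top Z\ge y_\beta(v)\}=v$.

By lack of memory, the law of $\xi^\top Z$ given $E>x$ is that of $Y_\beta+2\beta x$. Hence $w=\mathrm P\{\xi^\top Z\ge y_\beta(v)\mid E>x\}$ satisfies $y_\beta(w)=y_\beta(v)-2\beta x$. With $u=e^{-x}$, this becomes

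$$(1+\beta)\log\frac{uw}{v}=(1-\beta)\log\frac{u(1-w)}{1-v}.$$

Since $C(u,v)=uw$, this is (3) with $\theta=(1-\beta)/(1+\beta)$. □

**Lemma 2** *For each $j$ and $c<1$, the functions $g_j$, $\mathcal Dg_j$ and $\mathcal D^2g_j$ are $O(e^{-|z|/2})$. For each $j$, we have $f_j>0$ on $\mathbb R^{2j+1}$ if $c$ is small enough.*

*Proof* Use $(r,y)$ as coordinates and put $\mathcal L=\kappa'(r)^{-1}\partial_r$. From $z_1=y+c\kappa(r)$ and $s=r^2-y^2$ we obtain

$$-2\frac{\partial}{\partial s}=\frac{c\,\partial_y-\mathcal L}{\chi N},\qquad\mathcal D=\frac cN(\partial_y+\zeta\mathcal L).\tag{12}$$

Let $\mathcal A$ be the algebra of bounded, smooth, even functions of $r$ whose derivatives are all bounded. It is preserved by $\mathcal L$, and it contains $1/\chi$ and $\sigma:=\mathcal L\chi$. Let $\mathcal B$ be the algebra of polynomials in $c$, $\zeta$ and $1/N$ with coefficients in $\mathcal A$. Since $\mathcal L\zeta=-\sigma\zeta/\chi$ and $\partial_y\zeta=1/\chi$, both $\mathcal L$ and $\partial_y$ preserve $\mathcal B$.

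Also $\mathcal L\ell=-\ell$. Induction using (12) gives $g_j=\ell\chi^{-j}\Phi_j$ with $\Phi_j\in\mathcal B$, where

$$\Phi_1=\frac1{2\pi N},\qquad\Phi_{j+1}=\frac{(1+j\sigma/\chi)\Phi_j-\mathcal L\Phi_j+c\,\partial_y\Phi_j}{2\pi N}.$$

Similarly, $\mathcal D$ maps $\ell\chi^{-j}\mathcal B$ into $c\,\ell\chi^{-j}\mathcal B$. Thus

$$f_j=\ell\chi^{-j}(\Phi_j+c\Psi_j),\qquad\Psi_j\in\mathcal B.$$

For fixed $c<1$, elements of $\mathcal B$ are bounded. Since $\ell\le e^{-r}$ and $|z|\le2r+\log4$, the first claim follows.

For $c\le1/2$, each element of $\mathcal B$ is bounded and Lipschitz in $c$, uniformly in $r\ge0$ and $|\zeta|\le1$. It therefore suffices to bound $\Phi_j$ away from zero at $c=0$. There the recursion does not involve $\zeta$, and it gives

$$\ell\chi^{-j}\Phi_j=\left(-\frac1{2\pi r}\frac d{dr}\right)^j\ell(r).$$

The product formula

$$\ell(r)=\frac14\prod_{k=1,3,5,\dots}\left(1+\frac{r^2}{\pi^2k^2}\right)^{-2}$$

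shows that $\ell$ is a nonconstant completely monotone function of $r^2$; equivalently, the logistic law is a normal scale mixture (Andrews and Mallows, 1974). Hence $\Phi_j>0$ on $[0,\infty)$. Finally, the series $\ell(r)=\sum_{k\ge1}(-1)^{k-1}ke^{-kr}$ shows that $\Phi_j\to(2\pi)^{-j}$ as $r\to\infty$. □

**Lemma 3** *For $c<1$, $|\xi|=1$, $\beta=\xi^\top\mu$ and $|h|<1/2$,*

$$\int_{\mathbb R^{2j+1}}e^{h\xi^\top z}f_j(z)\,dz=(1-2h\beta)\,\mathrm E\,e^{hY_\beta}.$$

*Proof* First take $j=1$. The map $(r,\omega)\mapsto\kappa(r)\mu+r\omega$, with $r>0$ and $\omega$ on the unit sphere, is a bijection onto $\mathbb R^3\setminus\{\kappa(0)\mu\}$. Its Jacobian is $r^2\{1+\kappa'(r)\mu^\top\omega\}=r^2N$. For $h\ne0$ we therefore have

$$\begin{aligned}\int e^{h\xi^\top z}g_1\,dz&=\int_0^\infty2r\kappa'(r)\ell(r)e^{h\beta\kappa(r)}\frac{\sinh(hr)}{hr}\,dr\\&=\frac1h\int_{\mathbb R}\kappa'(r)e^{hr-(1-h\beta)\kappa(r)}\,dr=\frac{\mathrm E\,e^{hY_\beta}}{1-h\beta}.\end{aligned}$$

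The last step uses integration by parts and (10). The case $h=0$ follows by continuity.

Integrating $g_{j+1}$ over its last two coordinates gives $\pi\int_s^\infty g_{j+1}(z_1,s')\,ds'=g_j(z_1,s)$. A rotation fixing the first axis leaves $g_j$ unchanged and moves $\xi$ into the first three coordinates. So the displayed transform is the same for every $g_j$. By Lemma 2 we may integrate by parts, and each application of $\mathcal D$ multiplies the transform by $-h\beta$. □

**Lemma 4** *If $c\le3/7$, then $f_1>0$. If $0.7\le c<1$, then $f_1$ is negative at $r=0$.*

*Proof* A dot denotes differentiation in $y$ at fixed $s$. Then $\mathcal D=(c/N)\,d/dy$, $\dot\ell=-\zeta\ell$ and $\dot\chi=\sigma\zeta$. Put $m=\chi N=\chi+cy$ and $M=m-c\dot m$. Differentiation gives $(1+\mathcal D)g_1=\ell\chi M/(2\pi m^3)$ and, wherever $M>0$,

$$f_1=\frac{\ell\chi M}{2\pi m^3N}\,J,\qquad J=1-c\zeta+2c\left(\frac{\dot\chi}\chi-\frac{3\dot m}m+\frac{\dot m-c\ddot\chi}M\right).$$

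The function $\chi$ is increasing on $[0,\infty)$, while $\chi^2-r^2=r^2/\sinh^2(r/2)$ is decreasing. Hence $\sigma=\chi\chi'/r\in[0,1]$. The expansion

$$\chi=2+\sum_{k\ge1}\frac{4r^2}{r^2+4\pi^2k^2}$$

shows that $\chi$ is concave in $r^2$, with slope $1/6$ at zero. Since $r^2=s+y^2$, it follows that $\ddot\chi\le1/3$, with equality at $r=0$.

Let $c\le3/7$. Considering the two signs of $\zeta$ gives

$$M=\chi N-c\sigma\zeta-c^2\ge2(1-c)-c^2\ge47/49.$$

Also $\dot m/M-\dot m/m=c\dot m^2/(mM)\ge0$. Consequently

$$J\ge1-\left[c\zeta+\frac{2c\{\sigma\zeta(1-c\zeta)+2c\}}{\chi N}\right]-\frac{2c^2}{3M}.$$

For $\zeta\ge0$, the bracket is at most $2c(\zeta+c)/(1+c\zeta)\le2c\le6/7$. For $\zeta<0$, it is at most $2c^2/(1-c)\le9/14$. The last term is at most $6/47<1/7$, so $J>0$.

At $r=0$ we have $M=2-c^2>0$ and $J=(9c^4-17c^2+6)/(6-3c^2)$. This is negative for $0.7\le c<1$. □

Within the translation models (11), the construction is the only possible one. For $d\ge3$, some bound on the effect is then unavoidable.

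**Proposition 3** *Let $(T_1,Z)$ have the form (11), with $\mu\ne0$ and $\varepsilon$ independent of $E$. Assume that $Z$ has a density and that every linear index has proportional hazards at every threshold, over complete follow-up. After an invertible affine transformation of $Z$, we have $|\mu|<1$, and $\xi^\top Z$ has the law of $Y_{\xi^\top\mu}$ for every unit vector $\xi$. If $d\ge3$, then $|\mu|<0.7$ in these coordinates.*

*Proof* Take $\xi$ with $m=2\xi^\top\mu>0$, and put $w(y)=\mathrm P(\xi^\top Z\ge y)>0$. At a threshold $y$, equation (3) states that

$$\log w(y-mx)-\theta\log\{1-w(y-mx)\}-(1-\theta)x$$

is constant for $x\ge0$. Letting $x\to\infty$ gives $\theta<1$. On $[w(y),1)$ the inverse of $w$ is therefore

$$v\mapsto\text{constant}-b\log v+a\log(1-v),\qquad b=\frac m{1-\theta},\quad a=\theta b.$$

The three functions $1$, $\log v$ and $\log(1-v)$ are linearly independent, so the coefficients do not depend on $y$. The formula thus holds on all of $(0,1)$.

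This law has variance $(b-a)^2+\pi^2ab/3$. Hence $\varepsilon$ has a covariance matrix $\Sigma$, and

$$b-a=2\xi^\top\mu,\qquad ab=\frac3{\pi^2}\xi^\top\Sigma\xi,\qquad\left(\frac{a+b}2\right)^2=(\xi^\top\mu)^2+\frac3{\pi^2}\xi^\top\Sigma\xi.$$

The matrix $\Sigma$ is positive definite, because $ab>0$ and because $Z$ has a density. Centre $\varepsilon$, and choose coordinates in which the last quadratic form is $|\xi|^2$. Then $|\mu|<1$, $b=|\xi|+\xi^\top\mu$ and $a=|\xi|-\xi^\top\mu$, and the constant vanishes. The remaining directions follow by a change of sign and by continuity.

For $d\ge3$, project $\varepsilon$ on a three-dimensional subspace containing $\mu$. By Lemma 3 and uniqueness of Laplace transforms, the projection has density $f_1$. Now apply Lemma 4. □

## 5 Applications

### 5.1 Example 1: Landmark analysis

Let $T_1$ be the time of death and $T_2\in[0,\infty]$ the time of an irreversible intermediate event. At a landmark $s$, the survivors are split according to whether $T_2<s$. The Cox model with prediction window $\Delta\in(0,\infty]$ is

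$$\mathrm P(T_1>t\mid T_2\ge s,T_1>s)=\mathrm P(T_1>t\mid T_2<s,T_1>s)^{\theta(s)},\qquad s\le t<s+\Delta.\tag{13}$$

We prescribe $S_1$, the ratio $\theta$, and the prevalence $p(s)=\mathrm P(T_2<s\mid T_1>s)$. With $\lambda_1=-S_1'/S_1$, put

$$\alpha=\frac{p'}{1-p}+\frac{(1-\theta)\lambda_1p}{p+\theta(1-p)}.\tag{14}$$

Let $L=L(s,t)\ge0$ solve $\{1-p(s)\}e^{-\theta(s)L}+p(s)e^{-L}=S_1(t)/S_1(s)$.

**Theorem 3** *Assume that $S_1$ is continuously differentiable on $[0,\infty)$, with $S_1'<0$ and $S_1(\infty)=0$. Assume that $p:(0,\infty)\to(0,1)$ and $\theta:(0,\infty)\to(0,\infty)$ are continuously differentiable. There is a pair $(T_1,T_2)$ with this survival function and prevalence, satisfying (13) at every landmark $s>0$, if and only if*

$$-\frac{\alpha\{p+\theta(1-p)\}}{\theta\,p\,L(s,s+\Delta)}\le\frac{\theta'}{\theta}\le\frac\alpha p\qquad\text{for all }s>0.\tag{15}$$

*The left side is zero when $\Delta=\infty$. The function $\alpha$ is then the transition intensity of the intermediate event.*

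*Proof* Put $a=S_1(1-p)$ and $b=S_1p$. For $s\le t<s+\Delta$, model (13) forces

$$\mathrm P(T_2<s,T_1>t)=B(s,t):=b(s)e^{-L},\qquad A:=S_1(t)-B=a(s)e^{-\theta L}.$$

The corresponding conditional probability of $T_2<s$ given $T_1=t$ is

$$\Pi(s,t)=\frac{\partial_tB}{S_1'(t)}=\frac B{B+\theta A}.$$

Set $k=\theta b'/b-a'/a=\alpha\{p+\theta(1-p)\}/p$ and $\gamma=(B+\theta A)/(B+A)$. Differentiating $\log(A/a)=\theta\log(B/b)$ in $s$ gives

$$\partial_sB=\frac{AB}{B+\theta A}(k+\theta'L),\qquad\partial_s\operatorname{logit}\Pi=\frac{k+\theta'L}\gamma-\frac{\theta'}\theta.\tag{16}$$

If the pair exists, both derivatives in (16) are nonnegative. The second gives the upper bound in (15) as $t\downarrow s$. The first gives the lower bound as $t\uparrow s+\Delta$, where $L\to\infty$ if $\Delta=\infty$.

Conversely, (15) implies $\alpha\ge0$, and hence $k\ge0$. It also implies $k+\theta'L\ge0$ throughout the window, so $\partial_sB\ge0$. If $\theta'<0$, the second derivative in (16) is then positive. If $\theta'\ge0$, note that $\gamma$ is nonincreasing in $L$, since it is the mean of a two-point law tilted by $x\mapsto e^{-Lx}$. The second derivative is then smallest at $L=0$, where it equals $\alpha/p-\theta'/\theta\ge0$.

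If $\Delta<\infty$, we extend $B$ beyond the window. Let $\eta(x)$ be the value of $-\partial_t\log B$ at $(x-\Delta,x)$, and put

$$B(s,t)=B(s,s+\Delta)\exp\left\{-\int_{s+\Delta}^t\eta(x)\,dx\right\},\qquad t\ge s+\Delta.$$

In this region $\partial_s\log B(s,t)=(\partial_s\log B)(s,s+\Delta)\ge0$. Also $\Pi:=\partial_tB/S_1'=-\eta(t)B/S_1'(t)$ is nondecreasing in $s$, and it agrees with the earlier definition at $s=t-\Delta$.

For every $t$, the function $\Pi(\cdot,t)$ is now continuous and nondecreasing from $(0,t]$ into $(0,1)$. Draw $T_1$ from $S_1$. Given $T_1=t$, let $\mathrm P(T_2<s)=\Pi(s,t)$ for $0<s\le t$, and put the remaining mass at infinity. Since $B(s,t)\le B(t,t)\le S_1(t)\to0$,

$$\mathrm P(T_2<s,T_1>t)=-\int_t^\infty\Pi(s,x)S_1'(x)\,dx=B(s,t),\qquad t\ge s.$$

This gives the required prevalence and (13). Finally, (16) gives $(\partial_sB)(s,s)=\alpha(s)a(s)$, which identifies the intensity. □

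Any constant ratio is thus compatible with any continuous positive intensity $\alpha$ on $[0,\infty)$. Indeed, solve (14) for $p$ with $p(0)=0$. The solution lies in $(0,1)$ for $s>0$, and (15) holds. On the other hand, when $\Delta=\infty$, the hazard ratio $1/\theta$ of subjects with the event to those without it cannot increase with the landmark.

### 5.2 Example 2: Adjusted and refined comparisons

Abrams et al. (2022) propose risk ratios with covariates and risk ratios between separated ranges of $T_2$. Theorem 1 applies within each covariate stratum. The next result shows that little more can be required. Follow-up may be finite.

**Theorem 4**

*(a) Consider two covariate strata in which the survival functions of $T_1$ are continuous and are not identical during follow-up. Call a threshold good if the four groups it defines have positive probabilities and proportional hazards, and the ratio within the first stratum is not one. Then the probability of $T_2\ge t_2$ in the first stratum takes at most eight values over the good thresholds.*

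*(b) If $\{T_2<t_2\}$ and $\{T_2\ge t_2'\}$ have proportional hazards for all thresholds $t_2<t_2'$, then $\mathrm{RR}=1$ throughout follow-up.*

*(c) Suppose that the support of $T_2$ is an interval and that $\mathrm P(T_1>t\mid T_2)=H(t)^{g(T_2)}$, with $g$ positive, continuous and strictly monotone. Then proportional hazards holds at no more than one threshold.*

*Proof* (a) At a good threshold, the survival functions of the strata are $P(L)$ and $Q(L)$, where $L$ is a common cumulative hazard and

$$P(L)=pe^{-a_1L}+(1-p)e^{-a_2L},\qquad Q(L)=qe^{-b_1L}+(1-q)e^{-b_2L}.$$

Here $0<a_1<a_2$ and $0<b_1\le b_2$, and the probability in the statement is $p$ or $1-p$. Regard $P$ and $Q$ as functions on $\mathbb R$. Then $Q\circ P^{-1}$ is real analytic on $(0,\infty)$. It maps the first survival function to the second, so it is the same function for all good thresholds.

This function is asymptotic to $k_1u^{\rho_1}$ at zero and to $k_2u^{\rho_2}$ at infinity, where $\rho_i=b_i/a_i$. These four constants therefore do not depend on the threshold. If $b_1=b_2$, then $k_1p^{\rho_1}=1$, which allows one value of $p$. Otherwise $k_1p^{\rho_1}=q$ and $k_2(1-p)^{\rho_2}=1-q$, so

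$$k_1p^{\rho_1}+k_2(1-p)^{\rho_2}=1.\tag{17}$$

If $(\rho_1,\rho_2)\ne(1,1)$, the critical points of the left side solve $(\rho_1-1)\log p-(\rho_2-1)\log(1-p)=\text{constant}$. There are at most two, so (17) has at most three roots. If $\rho_1=\rho_2=1$, it has at most one root unless $k_1=k_2=1$. That would give $P=Q$, which is excluded. There are thus at most four values of $p$.

(b) Any two lower groups can be compared with a common upper group. Hence the survival functions of all lower and upper groups are powers of one continuous function $H$. For every $v\in(0,1)$ we obtain $S_1=vH^{a(v)}+(1-v)H^{b(v)}$. By uniqueness of Laplace transforms, the measure $v\delta_{a(v)}+(1-v)\delta_{b(v)}$ does not depend on $v$. It must be a point mass, so $a=b$.

(c) Let $m<M$ be the endpoints of the support of $g(T_2)$, and let $x=g(t_2)$. Let $\varphi_-$ and $\varphi_+$ be the Laplace transforms of $g(T_2)$, conditional on being below and above $x$. Proportional hazards gives $\varphi_+=\varphi_-^{\rho}$ on an interval, for some $\rho>0$, and hence on $(0,\infty)$.

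The right side is real analytic on $\mathbb R$. A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point (Widder, 1941, Chapter II). So $\varphi_+$ is finite, and the identity holds, on all of $\mathbb R$. The exponential rates at $\pm\infty$ give $x=\rho m$ and $M=\rho x$. Therefore $x=\sqrt{mM}$. □

Part (a) applies to a Cox model containing treatment, a dichotomised marker and their interaction. If survival differs between the arms, that model cannot be true, with a marker effect, along a continuum of threshold levels.

## 6 Discussion

The risk ratio supports a model theory parallel to that of the cross ratio. Under the conditions of Proposition 1 it determines the copula. Its constancy defines a one-parameter family, and its constancy in time defines a family indexed by the curves (8). Theorems 1–3 supply explicit distributions under which Cox analyses at all thresholds, all linear indices or all landmarks are correctly specified. They can be used to study selection effects separately from misspecification.

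The results have limits. Theorem 2 is an existence theorem, and we have classified the multivariate solutions only within the translation models (11). In those models the largest permissible $|\mu|$ for $d=3$ lies between $3/7$ and $0.7$. We have not determined it, and our constants for $d>3$ are not explicit.

Theorem 3 concerns predictions given the status at the landmark. It does not assert the updating condition of Jewell and Nielsen (1993), which is a stronger requirement: in our construction the time of the intermediate event may carry further prognostic information. Finally, Proposition 2 assumes that $T_2$ is uncensored and makes no efficiency claim. Efficient estimation in these models remains to be studied.
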